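# Separating set-valued data sets with the optimal number of support functions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support function machine; Set-valued data; Separability; Support hyperplane; Mistake bound

## Abstract

The support function machine (SFM) classifies compact convex sets in $\mathbb R^d$ by hyperplanes in the Banach space $C(S)$. We determine how many training sets are needed to specify a separating hyperplane. Fix $d\ge2$, put $p=2(d-1)/(d+2)$, and consider finite or infinite data sets in the unit ball that are separable with margin $\gamma\le1$. First, we construct a deterministic online rule that always predicts with an SFM hyperplane and makes at most $C_d\gamma^{-p}$ mistakes. Second, we obtain a hyperplane that has margin at least $\gamma/2$ on the whole data set and is determined by at most $C_d\gamma^{-p}$ of its members. Third, we show that for small $\gamma$ both bounds are optimal up to factors depending on $d$. Nothing is assumed about the shapes of the convex sets. The rule differs from the maximal margin rule, and we do not bound its running time.

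## 1. Introduction

When an object is measured repeatedly, its description is a set of vectors. The support function machine (SFM) [4] represents such a set $A$ by its support function $\sigma_A$ on the unit ball $S$ of $\mathbb R^d$. It classifies $A$ by the sign of $\int_S\sigma_A\,d\mu+b$, where $\mu$ is a signed measure. Chen, Xue, Ma and Ha [5] studied when set-valued data can be separated in this way and when support hyperplanes exist. One of their motives was to understand the complexity of the machine, in particular how many support functions it relies on.

For vector-valued data, Novikoff's theorem [14] answers the corresponding question. On data with margin $\gamma$ in the unit ball of a Hilbert space, the perceptron makes at most $\gamma^{-2}$ mistakes. Hence $\gamma^{-2}$ examples determine a separating hyperplane, even for an infinite data set.

However, $C(S)$ is not a Hilbert space, and for arbitrary data in its unit ball no finite mistake bound exists. Support functions are Lipschitz, so one can discretize the directions. Winnow [10] then gives $O_d(\gamma^{-2}\log(1/\gamma))$ mistakes, and the center of gravity method [13] gives $O_d(\gamma^{1-d}\log(1/\gamma))$. We prove that the correct order in every fixed dimension $d\ge2$ is

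$$\gamma^{-p},\qquad p=\frac{2(d-1)}{d+2}<2,$$

with no logarithmic factor. This settles three questions about data in the unit ball with small margin $\gamma$. First, $\gamma^{-p}$ is the order of the largest number of sets that are separable with this margin under every labeling. Second, it is the order of the optimal mistake bound, which can be attained with SFM hyperplanes. Third, it is the order of the number of members needed to determine a hyperplane separating the whole data set.

The closest earlier work concerns segments. The exponent $p$ governs the approximation of zonoids by sums of segments. Bourgain, Lindenstrauss and Milman [2] proved the lower bound, and the matching upper bound is due to Matoušek [12] for $d\ge5$ and Siegel [18] for $d=3,4$. Reis and Rothvoss [16] treat the dependence on the dimension. Siegel and Xu [19] found the same exponent in the metric entropy of shallow ReLU networks. These results use the fact that segments form a finite-dimensional family, and they do not provide an online rule that predicts with hyperplanes. Our theorem allows arbitrary convex sets chosen by an adversary, and it implies the upper bounds for zonoids in [12,18] (Remark 3).

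The proof has two ingredients. One is a log-concave potential that combines the center of gravity method with multiplicative weights. The other is a family of anisotropic cells that is refined as the data arrive.

This paper is organized as follows. Section 2 fixes the notation. Section 3 develops the cutting rule, and Section 4 constructs the cells. Section 5 proves the main theorem and applies it to separability and support hyperplanes. Section 6 proves optimality, and Section 7 concludes.

## 2. Some preliminaries about SFM

Throughout, $d\ge2$ and $m=d-1$, so that $1/p=1/2+3/(2m)$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Let $S$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal K$ be the family of its non-empty compact convex subsets. A finite set of measurements is identified with its convex hull.

**Definition 1** [4,5]**.** The support function of $A\in\mathcal K$ is $\sigma_A(u)=\max_{a\in A}\langle a,u\rangle$. It is convex, positively homogeneous and 1-Lipschitz on $\mathbb R^d$. We denote by $\mathcal H$ the convex set of normalized SFM hyperplanes, that is, of functions

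$$f(A)=\int_S\sigma_A\,d\mu+b,\qquad |\mu|(S)\le1,\quad |b|\le1,$$

where $\mu$ is a real signed Radon measure. For functions on $\mathcal K$, $\|\cdot\|$ is the supremum norm.

**Definition 2.** A data set is a subset $\mathcal D$ of $\mathcal K\times\{-1,1\}$. The margin of $f$ on $\mathcal D$ is $\inf_{(A,y)\in\mathcal D}yf(A)$. Its maximum over $f\in\mathcal H$ is denoted by $\gamma(\mathcal D)$.

The maximum exists by weak* compactness. If both labels occur, the Hahn–Banach theorem shows that $2\gamma(\mathcal D)$ is the distance in $C(S)$ between the convex hulls of the two classes of support functions.

We use Prékopa's theorem [15]: marginals of log-concave functions are log-concave. We also use the following classical facts about convex bodies in $\mathbb R^m$ (see [17] for background).

- **(F1)** If $P$ has centroid $\bar q$, then $P-P\subset(m+1)(P-\bar q)$.
- **(F2)** If $W=-W$, then $\operatorname{vol}W\cdot\operatorname{vol}W^\circ\ge c$, where $W^\circ$ is the polar body. This follows from John's theorem.
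- **(F3)** If $W=-W$, there is an Auerbach basis: $w_1,\dots,w_m\in W$ with $W\subset\{\sum\lambda_iw_i:|\lambda_i|\le1\}$.
- **(F4)** If $W=-W$ and $\xi\ne0$ is linear, then $\operatorname{vol}(W\cap\{|\xi|\le1\})\le m\operatorname{vol}W/\max_W\xi$. Indeed, the central section is the largest, and $W$ contains a double cone over it.

## 3. A cutting rule for hyperplanes

### 3.1. The potential

In this subsection, vectors are indexed by a finite set. For $k\ge0$ and $x>0$ put

$$\mathrm{KL}(k,x)=\sum_a\Big(k_a\log\frac{k_a}{x_a}-k_a+x_a\Big).$$

This function is jointly convex, and $\log u\le u-1$ gives

$$\mathrm{KL}(k,x)\ge\sum_a(\sqrt{k_a}-\sqrt{x_a})^2.\tag{1}$$

For a closed convex subset $V$ of the nonnegative orthant and a vector $L>0$, define

$$Z(V,L)=\int_{x>0}\ \sup_{k\in V}\exp\big(-\mathrm{KL}(k,x)-\langle L,k\rangle\big)\,dx,$$

with $Z(\emptyset,L)=0$.

**Lemma 1.** *Let $V\neq\emptyset$.*

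*(a) For every $k\in V$, we have $e^{-\langle L,k\rangle}\le Z(V,L)\le\prod_a(1-e^{-L_a})^{-1}$.*

*(b) There is $\hat k\in V$ with the following property. For any $\psi$ with $\max_a|\psi_a|\le1$, put*

$$V'=\{k\in V:\langle k-\hat k,\psi\rangle\ge8\},\qquad L'_a=L_a+\psi_a^2.$$

*Then $Z(V',L')\le e^{-1/4}Z(V,L)$.*

**Proof.** (a) In one coordinate,

$$\int_0^\infty(x/k)^ke^{k-x}dx\ge\int_k^\infty e^{k-x}dx=1,\qquad\min_{k\ge0}\big(\mathrm{KL}(k,x)+Lk\big)=(1-e^{-L})x.$$

Taking products over the coordinates gives both bounds.

(b) Write $\Phi_x(k)=\mathrm{KL}(k,x)+\langle L,k\rangle$. By strict convexity and coercivity, $\Phi_x$ has a unique minimizer $k(x)$ on $V$, which is continuous in $x$. Put $G(x)=\Phi_x(k(x))$, and let $x$ be random with density $e^{-G}/Z(V,L)$.

By (1), $\|k(x)\|_1\le2G(x)+2\|x\|_1$. Also $G(x)\ge\sum_a(1-e^{-L_a})x_a$. Hence $k(x)$ is integrable, and we set $\hat k=\mathbb E\,k(x)\in V$.

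Given $\psi$, put

$$V_s=\{k\in V:\langle k,\psi\rangle\le s\},\qquad\tau(s)=Z(V_s,L)/Z(V,L).$$

The function $(x,s)\mapsto\inf_{V_s}\Phi_x$ is convex, so $\tau$ is log-concave by Prékopa's theorem. Let $H$ be the distribution function of $X=\langle k(x),\psi\rangle$. Then $\tau\ge H$, because $k(x)\in V_s$ whenever $X\le s$. Moreover, $\mathbb P(H(X)\le u)\le u$ for $0\le u\le1$. For $s_0=\mathbb EX=\langle\hat k,\psi\rangle$, Jensen's inequality therefore gives

$$\log\tau(s_0)\ge\mathbb E\log\tau(X)\ge\mathbb E\log H(X)\ge-1.\tag{2}$$

Now let $k\in V_{s_0}$ and $k'\in V'$. Put $\bar k=(k+k')/2\in V$ and $r_a=\sqrt{k'_a}-\sqrt{k_a}$. Omitting coordinates with $\bar k_a=0$ and using (1), we get

$$\Phi_x(k)+\Phi_x(k')-2G(x)\ge\Phi_x(k)+\Phi_x(k')-2\Phi_x(\bar k)=\mathrm{KL}(k,\bar k)+\mathrm{KL}(k',\bar k)\ge\tfrac12\sum_ar_a^2.$$

On the other hand,

$$8\le\langle k'-k,\psi\rangle=\sum_a\psi_a\big(2r_a\sqrt{k'_a}-r_a^2\big)\le\sum_a\psi_a^2k'_a+2\sum_ar_a^2.$$

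Consequently the two numbers

$$\alpha(x)=\sup_{k\in V_{s_0}}e^{G(x)-\Phi_x(k)},\qquad\beta(x)=\sup_{k'\in V'}e^{G(x)-\Phi_x(k')-\sum_a\psi_a^2k'_a}$$

satisfy $\alpha\beta\le e^{-2}$. Both lie in $[0,1]$, so $\alpha+\beta\le1+\alpha\beta\le1+e^{-2}$. By (2), $\mathbb E\alpha\ge e^{-1}$. Hence

$$Z(V',L')/Z(V,L)=\mathbb E\beta\le1+e^{-2}-e^{-1}<e^{-1/4}.\qquad\square$$

**Remark 1.** Inequality (2) is an analogue of Grünbaum's theorem [9]. Centroids of enlarged feasible sets were used for cutting planes in [8]. Here the enlargement is by relative entropy, so a coordinate with large $L_a$ contributes almost nothing to the upper bound in (a). The correction $\psi_a^2$ is in the spirit of the second-order bounds in [3].

### 3.2. Features that depend on the past

Fix $n\ge1$ and $\varepsilon>0$, and consider sequences $A_1,\dots,A_n\in\mathcal K$.

**Definition 3.** A *feature* is a sequence $\phi=(\phi_1,\dots,\phi_n)$ in which $\phi_t$ is a bounded function on $\mathcal K$ determined by $A_1,\dots,A_{t-1}$. Its *energy* is $\sum_t\phi_t(A_t)^2$. Let $N,E>0$. A family of at most $N$ features is

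- an *$(N,E)$-block* if, on every sequence, each feature has energy at most $E$;
- a *weak $(N,E)$-block* if, on every sequence, the sum of the energies is at most $NE$ and every term $\phi_t(A_t)^2$ is at most $E$.

Features may be created along the way from past data, being zero before their creation. If at most $N$ are ever created, we number them in order of creation and fill unused places with zero. This gives a family in the sense of Definition 3.

**Definition 4.** A finite list of families of features *represents* $\mathcal H$ if the following holds. For every sequence and every $f\in\mathcal H$, there are coefficients $c_\phi$, with $\sum|c_\phi|\le1$ in each family, such that

$$\Big\|f-\sum_\phi c_\phi\phi_t\Big\|\le\varepsilon/8\qquad(t=1,\dots,n).$$

The coefficients may depend on the whole sequence, but not on $t$.

For an $(N,E)$-block, put $\rho=16\sqrt E/\varepsilon$ and define its *cost* to be

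$$\min(N,\rho)\,\big(1+|\log(N/\rho)|\big).$$

For every $\theta\in(0,1)$, the cost is at most

$$C_\theta N^\theta\rho^{1-\theta}.\tag{3}$$

**Lemma 2.** *In a representation of $\mathcal H$, a weak $(N,E)$-block can be replaced by finitely many blocks whose total cost satisfies a bound of the form (3) for every $\theta\in[1/2,1)$.*

**Proof.** For a feature $\phi$, put $e_t=\sum_{s<t}\phi_s(A_s)^2\le nE$. For $i\ge0$, let the $i$th piece of $\phi$ equal $\phi_t$ when $(2^i-1)E\le e_t<(2^{i+1}-1)E$, and zero otherwise. The pieces are features and sum to $\phi$, so each can inherit its coefficient.

The $i$th piece has energy at most $2^{i+1}E$, and at most $2^{1-i}N$ features ever reach their $i$th piece. Thus the $i$th pieces form a $(2^{1-i}N,2^{i+1}E)$-block. The bounds (3) for these blocks form a geometric series with ratio $2^{(1-3\theta)/2}<1$. $\square$

**Definition 5.** A *rule* assigns to every history $(A_s,y_s)_{s<t}$, $t\le n$, a hyperplane $f_t\in\mathcal H$. It is an *$(n,\varepsilon)$-rule* if there are no labeled sequence and $f\in\mathcal H$ with

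$$y_t\big(f(A_t)-f_t(A_t)\big)\ge\varepsilon\qquad(t=1,\dots,n).\tag{4}$$

**Proposition 1.** *If $\mathcal H$ is represented by blocks of total cost less than $n/16$, then an $(n,\varepsilon)$-rule exists.*

**Proof.** Give each block two parameters:

$$(\Lambda,L)=\begin{cases}(\rho^2/N,\ N^2/\rho^2),&N\le\rho,\\(\rho,\ \log(1+N/\rho)),&N>\rho.\end{cases}$$

In both cases $\Lambda\ge\rho$. Consider the quantity

$$\Lambda L+\rho^2/\Lambda+2N\log\frac1{1-e^{-L}}.\tag{5}$$

It is at most $2N+2N\log(1+\rho^2/N^2)$ in the first case, and at most $\rho(3+\log(1+N/\rho))$ in the second. So it is at most four times the cost.

Introduce two nonnegative coordinates $k_{\phi,+},k_{\phi,-}$ for each feature. Give them the weight $L$ of its block, and put

$$u_t(k)=\sum_\phi\frac{k_{\phi,+}-k_{\phi,-}}{\Lambda_\phi}\,\phi_t,$$

where $\Lambda_\phi$ is the parameter of the block containing $\phi$. Start with $V$ equal to the orthant. Round $t$ has three steps.

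1. Intersect $V$ with the closed convex set $\{k:\operatorname{dist}(u_t(k),\mathcal H)\le\varepsilon/8\}$. If the result is empty, output $0$ from now on.
2. Take $\hat k$ from Lemma 1, and output $f_t\in\mathcal H$ with $\|f_t-u_t(\hat k)\|\le\varepsilon/4$.
3. On receiving $(A_t,y_t)$, define $\psi_t$ by $\langle k,\psi_t\rangle=16y_t\,u_t(k)(A_t)/\varepsilon$. Replace $(V,L)$ by $(V',L')$.

For each coordinate $a$ we have $\sum_t\psi_{t,a}^2\le\rho^2/\Lambda^2\le1$. Hence Lemma 1 applies, and each round multiplies $Z$ by at most $e^{-1/4}$.

Suppose that (4) holds. Take coefficients representing $f$, and put $k^*_{\phi,\pm}=\Lambda_\phi\max(\pm c_\phi,0)$. The point $k^*$ survives every step 1. It also survives every step 3, because

$$\langle k^*-\hat k,\psi_t\rangle\ge16\big(1-\tfrac18-\tfrac14\big)\ge8.$$

In each block, the coordinates of $k^*$ sum to at most $\Lambda$, and the final weights are at most $L+\rho^2/\Lambda^2$. Apply the upper bound of Lemma 1(a) at the start and the lower bound at the end. It follows that $n/4$ is at most the sum of (5) over the blocks. That sum is less than $n/4$, a contradiction. $\square$

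## 4. Online decomposition of convex functions

Let $h_1,\dots,h_n$ be convex 1-Lipschitz functions on $\mathbb R^m$, revealed one at a time. Put $\Omega=[-1,1]^m$. Choose the integer $i_0\ge0$ with $2^{i_0m}\le n<2^{(i_0+1)m}$, and put $\delta=2^{-i_0}$. Then

$$\delta^{-m}\le n,\qquad1/n\le\delta\le2n^{-1/m}.\tag{6}$$

### 4.1. Regions on which the accumulated function is nearly affine

Define

$$F_t(x)=|x|^2+\frac1n\sum_{s\le t}h_s(x),\qquad M_t(z)=\{w:F_t(z+w)+F_t(z-w)-2F_t(z)\le2\delta^2\}.$$

Each $M_t(z)$ is a symmetric convex body. These bodies decrease with $t$, and $M_0(z)$ is the ball of radius $\delta$.

**Lemma 3.** *Write $F=F_t$ and $M=M_t$.*

*(a) If the affine function $\ell$ supports $F$ at $z$, then $0\le F-\ell\le2\lambda\delta^2$ on $z+\lambda M(z)$ for $0\le\lambda\le1$.*

*(b) If $u\in z+\frac1{16}M(z)$, then $\frac14M(z)\subset M(u)\subset4M(z)$.*

*(c) For $s>0$, the set $\{z\in2\Omega:\operatorname{vol}M(z)\le s\delta^m\}$ has measure at most $Cs^2$.*

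**Proof.** (a) For $w\in M(z)$, the two nonnegative numbers $(F-\ell)(z\pm w)$ sum to at most $2\delta^2$. Convexity gives the factor $\lambda$.

(b) If $u-z$ and $w$ lie in $\frac14M(z)$, then (a) gives $(F-\ell)(u\pm w)\le\delta^2$, so $w\in M(u)$. This proves the first inclusion. It implies $z\in u+\frac14M(u)$, and exchanging $u$ and $z$ gives the second.

(c) Consider the compact convex set of approximate subgradients

$$P(z)=\{q:F(x)\ge F(z)+\langle q,x-z\rangle-\delta^2\text{ for all }x\}.$$

For $z\in2\Omega$, taking $x=z+q/|q|$ shows that $|q|\le C$ on $P(z)$. We claim that

$$\delta^2\big(P(z)-P(z)\big)^\circ\subset M(z).\tag{7}$$

Let $w\notin M(z)$. Let $\ell$ support $F$ at $z$ with slope $q_0$, and put $\varphi=F-\ell\ge0$. After changing the sign of $w$ if necessary, $\varphi(z+w)>\delta^2$. Take a subgradient $q_1$ of $\varphi$ at $z+w$. Then $a=\langle q_1,w\rangle>\delta^2$ and $\varphi(x)\ge\langle q_1,x-z\rangle-a$ for all $x$.

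Multiplying by $\delta^2/a<1$ and using $\varphi\ge0$, we find that $q_0+(\delta^2/a)q_1\in P(z)$. Since also $q_0\in P(z)$, the support function of $P(z)-P(z)$ at $w$ is at least $\delta^2$. As $M(z)$ is closed, (7) follows. In particular $P(z)$ has interior, and (F1) and (F2) give

$$\operatorname{vol}P(z)\ge c\,\delta^{2m}/\operatorname{vol}M(z).\tag{8}$$

Next put $U(q)=\{z':q\in P(z')\}$. Let $\bar q$ be the centroid of $P(z)$, and take $q\in\frac12(\bar q+P(z))$. By (F1),

$$P(z)-q\supset\tfrac12(P(z)-\bar q)\supset\tfrac1{2(m+1)}(P(z)-P(z)).$$

For $z'\in U(q)$ and $q'\in P(z)$, adding the two defining inequalities gives $\langle q'-q,z'-z\rangle\le2\delta^2$. Hence (7) yields

$$U(q)\subset z+4(m+1)M(z).\tag{9}$$

By Fubini's theorem, the set

$$\{(z,q):q\in P(z),\ |q|\le C,\ \operatorname{vol}U(q)\le(4m+4)^ms\delta^m\}$$

has measure at most $Cs\delta^m$. By (8) and (9), its section over each $z$ in the set in (c) has measure at least $c\delta^m/s$. Dividing proves (c). $\square$

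**Remark 2.** The sets $z+M(z)$ are versions of Macbeath regions for functions, and (b) is their usual stability property. Part (c) is a counterpart of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [1], which also rests on polarity. Its exponent 2 is what will allow us to refine cells online without a logarithmic loss.

### 4.2. Cells and their refinement

A *cell* is a set $Q=z+W$, where $W$ is a symmetric convex body with a chosen Auerbach basis $w_1,\dots,w_m$. For cubes we use the basis parallel to the axes. We write $\lambda Q=z+\lambda W$, and $\|\cdot\|_W$ for the norm with unit ball $W$.

The *nodes* of $Q$ are $z,z+w_1,\dots,z+w_m$. Let $I_Qh$ be the affine function that agrees with $h$ at the nodes, and put $r_Qh=h-I_Qh$. At a point of $Q$, any affine function is a combination of its values at the nodes, with coefficients of total absolute value at most $2m+1$. Define

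$$\Delta_Q(h)=\sum_v\big(h(z+v)-h(z)\big),$$

where $v$ runs over the $2^m$ vectors $2\sum_i\pm w_i$. This functional is linear and vanishes on affine functions.

Let $h$ be convex, and let $\ell$ support $h$ at $z$. The convex hull of the points $z+v$ contains $2Q$. Hence

$$0\le h-\ell\le\Delta_Q(h)\quad\text{and}\quad|r_Qh|\le C\Delta_Q(h)\qquad\text{on }2Q.\tag{10}$$

Since $r_Qh$ is convex, this bound implies

$$|r_Qh(x)-r_Qh(x')|\le C\Delta_Q(h)\,\|x-x'\|_W\qquad(x,x'\in Q).\tag{11}$$

If $h$ is also 1-Lipschitz, then $\Delta_Q(h)\le C\operatorname{diam}Q$.

Let $\mathcal T_i$ consist of the $2^{im}$ dyadic subcubes of $\Omega$ of side $2^{1-i}$. For convex 1-Lipschitz $h$ we have

$$\sum_{T\in\mathcal T_i}\Delta_T(h)^2\le C\,2^{i(m-3)}.\tag{12}$$

Indeed, for each $v$ the centers split into at most $m2^{i(m-1)}$ progressions with step $v$. Along each progression, the second differences $h(z+v)+h(z-v)-2h(z)$ telescope to at most $2|v|$. Thus $\sum_T\Delta_T(h)\le C2^{i(m-2)}$, and each term is at most $C2^{-i}$.

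Now put $\kappa=1500^m$ and $\eta=(2\kappa\,4^mm^2)^{-1}$. To *cover* a non-empty set $R\subset\Omega$ at time $t$, choose a maximal family of points $z\in R$ for which the sets $z+\frac\eta{17}M_t(z)$ are disjoint. The family is finite, since all $M_t(z)$ with $z\in\Omega$ contain a common ball. For each chosen $z$, create the cell $Q=z+\eta M_t(z)$, with *core* $R\cap Q$.

These cores do cover $R$. For $u\in R$, the set $u+\frac\eta{17}M_t(u)$ meets some chosen set $z+\frac\eta{17}M_t(z)$. Applying Lemma 3(b) twice at a common point gives $M_t(u)\subset16M_t(z)$. Therefore $u\in z+\eta M_t(z)$.

Moreover, a point $x$ belongs to $5Q$ for at most $\kappa$ cells of one covering. By Lemma 3(b), the centers $z$ of those cells give disjoint sets $z+\frac\eta{68}M_t(x)$ inside $x+21\eta M_t(x)$, and $21\cdot68<1500$.

The refinement runs as follows. At time $0$, cover each $T\in\mathcal T_{i_0}$. The resulting cells have *generation* $0$ and *root* $T$. A cell $Q$ created at time $b$ is *active* in rounds $b+1,\dots,e$, where $e$ is the first time at which

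$$\sum_{b<t\le e}\Delta_Q(h_t)>2^{m+1}n\delta^2.$$

At time $e$, cover its core. The new cells are its children; they have the same root and belong to the next generation. If there is no such $e$, the cell stays active through round $n$.

All choices are fixed as functions of the data already seen. Thus the cells active in round $t$ depend only on $h_1,\dots,h_{t-1}$.

**Proposition 2.** *The cells created in this way have the following properties.*

*(a) Each $x\in\Omega$ lies in a chain of cells $Q_0,Q_1,\dots$ of successive generations, with a common root containing $x$, such that exactly one of them is active in each round.*

*(b) A cell $Q$ with root $T$ lies in $2T$, and the sum of $\Delta_Q(h_t)^2$ over its active rounds is at most $Cn\delta^3$.*

*(c) Generation $g$ has at most $C2^{-g}\delta^{-m}$ cells, and at most $C^{g+1}$ of them have any given root.*

**Proof.** Part (a) follows by choosing successive cores that contain $x$.

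(b) The center of $Q$ lies in $T$, and its radius is at most $\delta$. Thus $Q\subset2T$, and $\Delta_Q(h_t)\le C\delta\le Cn\delta^2$ by (6). The sum of $\Delta_Q(h_t)$ over all active rounds, including the last, is therefore at most $Cn\delta^2$. Multiplying by $C\delta$ proves (b).

(c) Let $Q=z+W$, with $W=\eta M_b(z)$, be replaced by its children at time $e$. Since $2m\eta\le1$, Lemma 3(a) gives $0\le\Delta_Q(F_b)\le2^{m+1}\delta^2$. Hence

$$2^{m+1}\delta^2<\Delta_Q(F_e)\le C\delta^2.\tag{13}$$

Take $u\in Q$. The upper bound in (13), together with (10), gives $M_e(u)\supset cW$. Comparing the volumes of the disjoint sets in the covering shows that $Q$ has at most $C$ children. Each root also has at most $C$ cells of generation $0$. This proves the second assertion.

The lower bound in (13) implies $(2m+1)W\not\subset M_e(u)$. Otherwise all points $z+v$ would lie in $u+M_e(u)$, and Lemma 3(a) would give $\Delta_Q(F_e)\le2^{m+1}\delta^2$.

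Put $K=4M_b(z)$. Then $M_e(u)\subset M_b(u)\subset K$, but $M_e(u)$ misses a point of $(2m+1)W\subset m\eta K$. So there is a linear functional $\xi$ with $|\xi|\le1$ on $M_e(u)$ and $\max_K\xi\ge1/(m\eta)$. By (F4),

$$\operatorname{vol}M_e(u)\le m^2\eta\operatorname{vol}K=\frac{\operatorname{vol}M_b(z)}{2\kappa}.$$

By induction, every cell $z+\eta M_b(z)$ of generation $g$ satisfies

$$\operatorname{vol}M_b(z)\le2^m(2\kappa)^{-g}\delta^m.\tag{14}$$

A descendant of a cell $Q=z+\eta M_b(z)$ has its center $z'$ in $Q$ and is created at a time $b'\ge b$. Since $M_{b'}(z')\subset M_b(z')\subset4M_b(z)$, it lies in $5Q$. Also, a point lies in $2T$ for at most $3^m$ roots. Consequently, any point lies in at most $3^m\kappa^{g+1}$ cells of generation $g$.

Consider the cells of generation $g$ with $s\delta^m/2<\operatorname{vol}M_b(z)\le s\delta^m$. Each has volume at least $cs\delta^m$. Each of their points $x$ lies in $2\Omega$ and satisfies $\operatorname{vol}M_n(x)\le4^ms\delta^m$. By Lemma 3(c), their union has measure at most $Cs^2$. Their number is therefore at most $C\kappa^gs\,\delta^{-m}$.

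By (14), it suffices to sum over $s=2^{m-j}(2\kappa)^{-g}$, $j\ge0$. The sum is at most $C2^{-g}\delta^{-m}$. $\square$

## 5. Separability and the number of support functions

**Theorem 1.** *For every $d\ge2$ and $0<\varepsilon\le1$, there is an $(n,\varepsilon)$-rule with*

$$n\le C_d\,\varepsilon^{-2(d-1)/(d+2)}.$$

**Proof.** We construct a representation of $\mathcal H$ for arbitrary $n$, and then estimate its cost.

*Step 1: reduction to point evaluations.* Consider the $2d$ maps $\iota:\mathbb R^m\to\mathbb R^d$ that insert a coordinate $\pm1$. For $A\in\mathcal K$, the function $h=\sigma_A\circ\iota$ is convex and 1-Lipschitz, and $|h|\le\sqrt d$ on $\Omega$. Every $u\in S$ can be written as $\lambda\iota(x)$ with $0\le\lambda\le1$ and $x\in\Omega$, and then $\sigma_A(u)=\lambda h(x)$.

Move the mass of $\mu$ to a finite $\varepsilon/16$-net of $S$. This shows that each $f\in\mathcal H$ is within $\varepsilon/16$ of $b$ plus a finite combination of evaluations $A\mapsto\sigma_A(\iota(x))$, with coefficients of total absolute value at most 1. We use one constant feature for $b$. It remains to represent these evaluations within $\varepsilon/16$. Fix $\iota$, and run the refinement with $h_t=\sigma_{A_t}\circ\iota$.

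*Step 2: the features.* In each created cell $Q=z+W$, fix $2^{-j}$-nets $\mathcal N_j\subset Q$ for $\|\cdot\|_W$, with $\mathcal N_0=\{z\}$ and $\#\mathcal N_j\le(3\cdot2^j)^m$. For $x\in Q$, let $\pi_jx$ be a nearest point of $\mathcal N_j$.

Given $x\in\Omega$, take a chain from Proposition 2(a). Let $T$ be its root, with dyadic ancestors $\Omega=T_0\supset\dots\supset T_{i_0}=T$. If $Q$ is the active member of the chain, then (11) and $r_Qh(z)=0$ give

$$\begin{aligned}h(x)={}&I_{T_0}h(x)+\sum_{i=1}^{i_0}(I_{T_i}-I_{T_{i-1}})h(x)+(I_Q-I_T)h(x)\\&+\sum_{j=1}^J\big(r_Qh(\pi_jx)-r_Qh(\pi_{j-1}x)\big)+O(2^{-J}).\end{aligned}\tag{15}$$

The error is uniform over $A\in\mathcal K$. Choose $J$ so that it is at most $\varepsilon/16$. Write $1_Q(t)$ for the indicator that $Q$ is active in round $t$. We use the following families of features, regarded as functions of $A$ through $h=\sigma_A\circ\iota$.

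- $\mathcal A_0$ consists of the values $h(v)$ at the nodes of $\Omega$. For $1\le i\le i_0$, $\mathcal A_i$ consists of the values $r_{T'}h(v)$, where $v$ is a node of a cube in $\mathcal T_i$ and $T'$ is that cube's dyadic parent.
- $\mathcal B_g$ consists of the values $1_Q(t)\,r_Th(v)$, where $Q$ has generation $g$ and root $T$, and $v$ is a node of $Q$.
- $\mathcal C_{g,j}$, for $1\le j\le J$, consists of the values $1_Q(t)(r_Qh(v)-r_Qh(v'))$. Here $Q$ has generation $g$, $v\in\mathcal N_j$, $v'\in\mathcal N_{j-1}$ and $\|v-v'\|_W\le3\cdot2^{-j}$.

The affine function $(I_Q-I_T)h$ equals $r_Th$ at the nodes of $Q$, and the analogous statement holds for $(I_{T_i}-I_{T_{i-1}})h$. Expand the affine terms of (15) at the nodes. Include the terms of every cell in the chain, since the indicators select the active one.

The resulting coefficients do not depend on $t$ or $A$. In each family, their total absolute value is at most $2m+1$. After multiplying these features by $2m+1$, we therefore have a representation of $\mathcal H$. By Proposition 2(c), only finitely many generations can occur.

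*Step 3: the cost.* We record the parameters of the three kinds of families.

- By (10) and (12), $\mathcal A_i$ is a weak $(C2^{im},Cn2^{-3i})$-block. The condition on single terms holds because $4^{-i}\le n2^{-3i}$ for $i\le i_0$. The constant feature has the same parameters as $\mathcal A_0$.
- By (10), (12) and Proposition 2, $\mathcal B_g$ has total energy at most $C^{g+1}n\delta^{3-m}$ and single terms at most $C\delta^2\le Cn\delta^3$. So it is a weak $(C2^{-g}\delta^{-m},C_1^{g+1}n\delta^3)$-block, for some $C_1=C_1(d)$.
- By (11) and Proposition 2, $\mathcal C_{g,j}$ is a $(C2^{-g}4^{jm}\delta^{-m},C4^{-j}n\delta^3)$-block.

Choose $\theta_1\in[3/4,1)$ with $C_1^{(1-\theta_1)/2}<2^{\theta_1}$, and apply Lemma 2 to the weak blocks. The bounds decrease geometrically in $i_0-i$ for $\mathcal A_i$, and in $g$ for $\mathcal B_g$.

For $\mathcal C_{g,j}$, use (3) with $\theta_2=1/(2m+2)$. The bound is then proportional to $2^{-\theta_2(g+j)}$.

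Summing over all families and all $2d$ maps $\iota$, and using (6), we bound the total cost by

$$C\sum_{\theta\in\{\theta_1,\theta_2\}}\delta^{-m\theta}\Big(\frac{\sqrt{n\delta^3}}\varepsilon\Big)^{1-\theta}\le Cn\sum_{\theta\in\{\theta_1,\theta_2\}}\Big(\frac{n^{-1/p}}\varepsilon\Big)^{1-\theta}.$$

This is less than $n/16$ when $n=\lceil C_2\varepsilon^{-p}\rceil$ and $C_2=C_2(d)$ is large enough. Proposition 1 completes the proof. $\square$

We now turn the rule into a training procedure, using the passage from online learning to sample compression of Floyd and Warmuth [7].

**Theorem 2.** *Let $\gamma>0$ and $0<\varepsilon\le1$. There is a procedure that selects from any data set $\mathcal D$, finite or infinite, a subset $\mathcal D_0$ of at most $C_d\varepsilon^{-p}$ members, and then does one of the following:*

*(a) it returns $f\in\mathcal H$ with $yf(A)>\gamma-\varepsilon$ for all $(A,y)\in\mathcal D$;*

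*(b) it correctly reports that $\gamma(\mathcal D_0)<\gamma$.*

*The output is the same for every $\mathcal D'$ with $\mathcal D_0\subset\mathcal D'\subset\mathcal D$. In particular, if $\gamma(\mathcal D)\ge\gamma$ and $\gamma\le1$, then at most $C_d\gamma^{-p}$ members determine a hyperplane with margin at least $\gamma/2$ on all of $\mathcal D$.*

**Proof.** Fix a well-ordering of $\mathcal K\times\{-1,1\}$, and run the rule of Theorem 1. In round $t$, return $f_t$ if it satisfies (a). Otherwise, select the first $(A_t,y_t)\in\mathcal D$ with $y_tf_t(A_t)\le\gamma-\varepsilon$.

If $n$ selections are made, any $f\in\mathcal H$ with margin at least $\gamma$ on them would satisfy (4). No such $f$ exists, so (b) holds. Deleting unselected members changes no step of the run. For the last assertion, take $\varepsilon=\gamma/2$. $\square$

For the hard margin SFM, this shows that few support functions on the support hyperplanes already account for the margin.

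**Corollary 1.** *Let $0<\varepsilon\le1$. Every non-empty data set $\mathcal D$ has a subset $\mathcal D_0$ of at most $C_d\varepsilon^{-p}$ members with*

$$\gamma(\mathcal D)\le\gamma(\mathcal D_0)\le\gamma(\mathcal D)+\varepsilon.$$

*Suppose also that $\mathcal D$ is closed in the Hausdorff metric and that $f\in\mathcal H$ attains $\gamma(\mathcal D)>0$. Then $\mathcal D_0$ can be chosen on the support hyperplanes, that is, with $yf(A)=\gamma(\mathcal D)$ for all its members.*

**Proof.** Apply Theorem 2 with target margin $\gamma(\mathcal D)+\varepsilon$ and accuracy $\varepsilon/2$. Case (a) is impossible, which proves the first assertion.

If $\mathcal D$ is closed, it is compact by Blaschke's selection theorem. So $\mathcal D^*=\{(A,y)\in\mathcal D:yf(A)=\gamma(\mathcal D)\}$ is non-empty and compact.

Suppose that some $f'\in\mathcal H$ has margin greater than $\gamma(\mathcal D)$ on $\mathcal D^*$. The same is then true on an open neighborhood of $\mathcal D^*$. Outside that neighborhood, $f$ has margin greater than $\gamma(\mathcal D)$ by compactness. For small $\lambda>0$, the hyperplane $(1-\lambda)f+\lambda f'$ would beat $f$ on $\mathcal D$, which is impossible. Hence $\gamma(\mathcal D^*)=\gamma(\mathcal D)$, and we apply the first assertion to $\mathcal D^*$. $\square$

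**Remark 3.** Let $K$ be a Hausdorff limit of Minkowski convex combinations of sets from a family $\mathcal F\subset\mathcal K$. Label the members of $\mathcal F$ by $1$ and $K$ by $-1$. This data set has margin $0$. Distance in $C(S)$ between support functions is Hausdorff distance, so Corollary 1 shows that $K$ is within $2\varepsilon$ of a convex combination of $O_d(\varepsilon^{-p})$ members of $\mathcal F$. For segments, this recovers the bound for zonoids in [12,18].

## 6. Optimality of the bounds

We say that sets $A_1,\dots,A_N$ are *$\gamma$-shattered* if every labeling of them has maximal margin at least $\gamma$. The following construction uses nearly orthogonal ridge functions, as do the entropy lower bounds in [19].

**Proposition 3.** *For every integer $\nu\ge1$, there are $\nu^m$ segments in $\mathcal K$ that are $c\nu^{-(m+3)/2}$-shattered.*

**Proof.** Write points of $\mathbb R^m$ as $(s,w)$ with $w\in\mathbb R^{m-1}$. For $m=1$, omit $w$ and the function $\chi$ below. For $i=(k,j)\in\{1,\dots,\nu\}^{m-1}\times\{1,\dots,\nu\}$, put

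$$\ell_i(w)=\frac{\langle k,w\rangle+j}\nu,\qquad A_i=d^{-1/2}\big[\,0,\ (1,-k/\nu,-j/\nu)\,\big]\in\mathcal K.$$

Then $\sigma_{A_i}(s,w,1)=d^{-1/2}(s-\ell_i(w))_+$.

Choose a Schwartz function $\chi\ge0$ on $\mathbb R^{m-1}$ with integral 1 and Fourier transform supported in the open unit ball. Choose a real Schwartz function $\omega$ on $\mathbb R$ with $\omega(0)=1$, $\omega=0$ at the other integers, and $\hat\omega=0$ on $[-1,1]$. For example, multiply $\cos(6\tau)\sin(\pi\tau)/(\pi\tau)$ by a real Schwartz function that equals 1 at 0 and has spectrum in $[-1,1]$.

Fourier inversion shows that, for any Schwartz function $\zeta$ with $\hat\zeta=0$ on $[-1,1]$,

$$\int\zeta(\langle l,w\rangle+a)\,\chi(w)\,dw=0\qquad(0\ne l\in\mathbb Z^{m-1},\ a\in\mathbb R).\tag{16}$$

Put $\varphi_i(s,w)=\nu^2\omega''(\nu(s-\ell_i(w)))$. Two integrations by parts and (16) give

$$\iint(s-\ell_{i'}(w))_+\,\varphi_i\,\chi\,ds\,dw=\int\omega(\langle k'-k,w\rangle+j'-j)\,\chi(w)\,dw=\mathbf 1_{i=i'}.\tag{17}$$

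Given labels $y_i$, let $\Psi=\sum_iy_i\varphi_i$. We have

$$\int\varphi_i\varphi_{i'}\,ds=\nu^3\zeta(\langle k'-k,w\rangle+j'-j),$$

where $\zeta$ is the autocorrelation of $\omega''$. By (16), the terms with $k\ne k'$ vanish on integration against $\chi$. Since $\sum_{j\in\mathbb Z}|\zeta(j)|<\infty$, we obtain

$$\iint\Psi^2\chi\,ds\,dw\le C\nu^{m+3}.$$

Let $\mu$ be the image of the signed measure $|(s,w,1)|\,\Psi\chi\,ds\,dw$ under the map $(s,w)\mapsto(s,w,1)/|(s,w,1)|$. By homogeneity and (17), $\int\sigma_{A_i}d\mu=y_i/\sqrt d$.

It remains to bound $|\mu|(S)$. By the Cauchy–Schwarz inequality, the region $|s|\le2+\|w\|_1$ contributes at most $C\nu^{(m+3)/2}$. Outside this region, $|s-\ell_i(w)|\ge1$ for every $i$, so the rapid decay of $\omega''$ and $\chi$ bounds the contribution by $C$. Normalizing $\mu$ finishes the proof. $\square$

**Theorem 3.** *For every $d\ge2$, there are $c_d,C_d,\gamma_d>0$ such that, for $0<\gamma\le\gamma_d$, each of the following numbers lies between $c_d\gamma^{-p}$ and $C_d\gamma^{-p}$:*

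*(a) the largest number of $\gamma$-shattered sets in $\mathcal K$;*

*(b) the least worst-case number of mistakes of a deterministic online classifier on sequences separable with margin $\gamma$;*

*(c) the least $r$ for which some map from data sets of at most $r$ members to classifiers has the following property: every $\mathcal D$ with $\gamma(\mathcal D)\ge\gamma$ is correctly classified by the image of one of its subsets.*

*The lower bounds in (b) and (c) hold for arbitrary classifiers. The upper bounds are attained with hyperplanes from $\mathcal H$.*

**Proof.** For (b), use Theorem 1 with $\varepsilon=\gamma$. Predict with the sign of the current $f_t$, and advance the rule only on examples with $yf_t(A)\le0$. A hyperplane with margin $\gamma$ satisfies the inequality in (4) on each such example. Hence there are fewer than $n$ of them. The upper bound in (c) is Theorem 2.

If $N$ sets are $\gamma$-shattered, an adversary can contradict the prediction on each of them. So the number in (a) is at most the number in (b).

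Moreover, a map as in (c) must produce all $2^N$ labelings of these sets. Thus $\sum_{j\le r}\binom Nj2^j\ge2^N$. For $r\le N/5$, the left side is at most $8^{N/5}(5/4)^N<2^N$. Hence $r>N/5$.

Finally, Proposition 3 with $\nu=\lfloor(c/\gamma)^{2/(m+3)}\rfloor$ gives $N\ge c\gamma^{-p}$ for small $\gamma$. $\square$

**Remark 4.** Theorem 3 also determines the sample complexity. Littlestone [11] converts an online classifier that changes its hypothesis only on mistakes, and makes at most $M$ of them, into a learner with error at most $\alpha$ and confidence $1-\beta$ from $O((M+\log(1/\beta))/\alpha)$ independent examples. Conversely, $N\ge2$ shattered points force $\Omega((N+\log(1/\beta))/\alpha)$ examples when $\alpha\le1/8$ and $\beta\le1/100$ [6]. For such $\alpha,\beta$ and small $\gamma$, the sample complexity for distributions on $\mathcal K\times\{-1,1\}$ separable with margin $\gamma$ is therefore

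$$\Theta_d\!\left(\frac{\gamma^{-2(d-1)/(d+2)}+\log(1/\beta)}{\alpha}\right).$$

## 7. Conclusions

For convex sets in the unit ball of a fixed dimension $d\ge2$ and small margin $\gamma$, the capacity of the SFM, its optimal mistake bound, and the number of support functions needed to determine a separating hyperplane all have order $\gamma^{-2(d-1)/(d+2)}$. This order is $\gamma^{-1/2}$ in the plane and $\gamma^{-4/5}$ in space. Segments already attain it, so allowing arbitrary convex shapes changes only the constant.

Three questions remain. The first is the best dependence of the constants on $d$. The second is an efficient implementation, since our rule is defined through high-dimensional integrals. The third is whether the exact maximal margin rule achieves the sample complexity in Remark 4.

## References

[1] R. Arya, S. Arya, G.D. da Fonseca, D.M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, ACM Trans. Algorithms 18 (2022).

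[2] J. Bourgain, J. Lindenstrauss, V. Milman, Approximation of zonoids by zonotopes, Acta Math. 162 (1989) 73–141.

[3] N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, Mach. Learn. 66 (2007) 321–352.

[4] J. Chen, Q. Hu, X. Xue, M. Ha, L. Ma, Support function machine for set-based classification with application to water quality evaluation, Inf. Sci. 388–389 (2017) 48–61.

[5] J. Chen, X. Xue, L. Ma, M. Ha, Separability of set-valued data sets and existence of support hyperplanes in the support function machine, Inf. Sci. 430–431 (2018) 432–443.

[6] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, A general lower bound on the number of examples needed for learning, Inf. Comput. 82 (1989) 247–261.

[7] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Mach. Learn. 21 (1995) 269–304.

[8] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider, Contextual recommendations and low-regret cutting-plane algorithms, in: Advances in Neural Information Processing Systems 34, 2021.

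[9] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960) 1257–1261.

[10] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

[11] N. Littlestone, From on-line to batch learning, in: Proc. Second Annual Workshop on Computational Learning Theory, 1989, pp. 269–284.

[12] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Math. 177 (1996) 55–73.

[13] D.J. Newman, Location of the maximum on unimodal surfaces, J. ACM 12 (1965) 395–398.

[14] A.B.J. Novikoff, On convergence proofs on perceptrons, in: Proc. Symposium on the Mathematical Theory of Automata, 1962, pp. 615–622.

[15] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[16] V. Reis, T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147, 2026.

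[17] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second ed., Cambridge University Press, 2014.

[18] J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285, 2023.

[19] J.W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, Found. Comput. Math. 24 (2024) 481–537.
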